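\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\LQ}{$\mathcal{L}_1$Quad}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE\bf One Tuning for Mixed Propellers and Unknown Rigid Payloads:\\ An Exact Limit for Smooth Time-Invariant Quadrotor Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadrotor may have an unknown payload and mismatched propellers at the same time. The \LQ{} architecture of Wu et al.\ handled each in flight tests with one tuning, but its guarantee excludes uncertainty that multiplies the input. We determine how far one design can go in a rigid-body model with exact state measurement and no rotor lag or saturation. Let the thrust and drag coefficients of the rotors range independently over intervals whose endpoints have ratio $\kappa$, and let constant matched disturbances give all vehicles the same hover equilibrium. Every compact set of rigid payloads admits a $C^1$ time-invariant controller that makes this equilibrium locally exponentially stable if and only if $\kappa\le9$. For $\kappa>9$, at most 48 vehicles with off-center masses defeat all such controllers, of any finite order. For $\kappa\le9$, \LQ{} succeeds, given a suitable baseline, fast sampling, and four large filter bandwidths in an explicit ratio. With equal large bandwidths it can fail at $\kappa=3/2$. A piecewise-linear motor mixer removes the limit on $\kappa$. Both successful designs satisfy a local tube bound along trajectories for which the baseline tolerates the shift of the center of mass.
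\end{abstract}

\section{INTRODUCTION}
Quadrotors often fly with hardware that differs from the design model. A parcel changes the mass, the center of mass and the inertia. A worn or replaced propeller changes the thrust and the drag torque of one rotor. Retuning after each change is impractical, so one would like a fixed controller that tolerates both.

Wu et al.~\cite{wu} proposed \LQ{}, which adds an $\mathcal L_1$ adaptive loop~\cite{hc} to the geometric controller~\cite{lee}. Their aim is a single design for external disturbances, actuation errors and model mismatch. With one set of parameters, their vehicle flew with four different propellers and, in separate experiments, with off-center weights. They also bound the tracking error by a tube, for high filter bandwidth and fast sampling. That bound assumes that the uncertainty is a function of time and state. Payload and propeller errors multiply the whole input, including its adaptive part, and are therefore not covered.

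Uncertain input gains are usually treated by sufficient conditions for a given architecture. Examples are diagonal dominance for multivariable $\mathcal L_1$ control~\cite{hc}, a sector condition for disturbance observers~\cite{back}, and a relative gain error below one for incremental control~\cite{wang}. For multirotors, the authors of~\cite{aantjes} observe that unequal rotors couple the attitude axes and compute margins for their design. The method of~\cite{ali} adapts individual thrust and drag coefficients, for fully actuated vehicles of known inertia. The learned policy of~\cite{zhang} flies very different quadrotors and is evaluated empirically. We know of no earlier result that determines how much combined uncertainty the best fixed controller can tolerate.

In this paper, we find that limit for smooth time-invariant controllers. As in~\cite{wu}, the state is measured exactly and the rotors have no lag or saturation. The contributions are of two kinds.
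i) As a lower bound, we give a necessary and sufficient condition on a set of propellers for one such controller to stabilize a common hover equilibrium, whatever compact set of rigid payloads is prescribed. For independent intervals centered geometrically at the nominal values, the condition is that every coefficient lie within a factor of three of nominal, a spread of $\kappa=9$.
ii) As constructions, we show that sampled \LQ{} attains the limit when its bandwidths are large and in a specific ratio, and that a piecewise-linear mixer handles every finite spread. These results are local and need a baseline that tolerates the shift of the center of mass, which always exists at hover. We also show that with equal large bandwidths \LQ{} tolerates either uncertainty alone, at any size, but can be destabilized by a $\pm25\%$ rotor mismatch together with a 100~g payload.

The proofs use several classical ideas. A matrix whose product with every positive definite matrix is stable has a semidefinite symmetric part~\cite{os}, and stability with all passive loads requires passivity~\cite{ch}. Sign arguments on the real axis go back to~\cite{ybl}. Nonlinear feedback is known to outperform linear feedback on some uncertain linear systems~\cite{petersen,bm}, and the relation of $\mathcal L_1$ control to integral action is discussed in~\cite{op}. What is new here is the exact criterion for the quadrotor, the value 9, and the two designs.

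Section~\ref{s:dyn} gives the model, Section~\ref{s:unc} the condition on the propellers, and Section~\ref{s:l1} the controllers. Section~\ref{s:perf} states the main theorems, Section~\ref{s:ex} treats equal bandwidths, and Section~\ref{s:con} lists the limitations. The longer proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $(x,y)$ for a stacked column. For $x\in\R^3$, $x^\wedge y=x\times y$, and $x_h=(x_1,x_2,0)$. The third coordinate vector is $e_3$.

\section{Quadrotor Dynamics and Baseline Controller}\label{s:dyn}
We use north-east-down frames. The body origin $O$ is the geometric center of the rotors, and need not be the center of mass. The hubs are at $(x_i,y_i,0)$ with $(x_i,y_i)=(\pm\ell_1,\pm\ell_2)$, and the spin directions are $s_i=\sgn(x_iy_i)$. A command $n_i\in\R$ produces the force $-a_in_ie_3$ at hub $i$ and the torque $cs_ib_in_ie_3$. Here $c>0$ is the nominal torque-to-thrust ratio, and $a_i,b_i>0$ are the thrust and drag coefficients relative to nominal. The total thrust and moment form the vector $Bn\in\R^4$, where column $i$ of $B$ is
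\begin{equation}
(a_i,\ -a_iy_i,\ a_ix_i,\ cs_ib_i).
\end{equation}

The loaded vehicle is a rigid body with mass $m$, center of mass $r$, and inertia $J$ about $O$. Its spatial inertia is
\begin{equation}\label{e:M}
\M=\begin{bmatrix}mI&-mr^\wedge\\ mr^\wedge&J\end{bmatrix}\succ0 .
\end{equation}
Let $p,v$ be the position and velocity of $O$. The dynamics are
\begin{subequations}\label{e:dyn}
\begin{gather}
\dot p=v,\qquad \dot v=ge_3+R\alpha,\qquad \dot R=R\Omega^\wedge,\\
\M(\alpha,\dot\Omega)+\mathcal C(\Omega)=EBn+d(t).\label{e:ne}
\end{gather}
\end{subequations}
Here $\mathcal C(\Omega)=(m\Omega\times(\Omega\times r),\Omega\times J\Omega)$, the matrix $E\in\R^{6\times4}$ maps $(f,M)$ to $(-fe_3,M)$, and $d$ is an external wrench in the body frame. The nominal vehicle has $a_i=b_i=1$, $r=0$, $d=0$, mass $m_0$ and inertia $J_0=\diag(J_1,J_2,J_3)$. We denote its matrices by $B_0$ and $\M_0$, and put $M_0=\diag(m_0,J_0)$.

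A \emph{plan} $(p_d,v_d,R_d,\Omega_d)$ is a solution of the nominal model. \emph{Hover} is the constant plan $(0,0,I,0)$. The tracking error is
\[
q=\big(p-p_d,\ R^\top(v-v_d),\ \log(R_d^\top R),\ \Omega-\Omega_d\big)\in\R^{12},
\]
with the logarithm read as a rotation vector. Near $q=0$,
\begin{equation}\label{e:err}
\dot q=F(t,q)+D(\alpha,\dot\Omega).
\end{equation}
The constant matrix $D$ puts $\alpha$ and $\dot\Omega$ in the second and fourth blocks. Neither $F$ nor $D$ depends on the vehicle.

The matched acceleration $\gamma=E^\top(\alpha,\dot\Omega)$ satisfies
\begin{equation}\label{e:gam}
\gamma=HBn+E^\top\M^{-1}(d-\mathcal C),\quad H=E^\top\M^{-1}E\succ0 .
\end{equation}
A baseline thrust and moment $u_b(t,q)$ would give the nominal vehicle the matched acceleration $\gamma_b=M_0^{-1}(u_b-(0,\Omega\times J_0\Omega))$. Define
\begin{align*}
E_r(\gamma_0,\gamma')&=(-\gamma_0e_3+(r\times\gamma')_h,\ \gamma'),\quad\gamma'\in\R^3,\\
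F_r&=F+DE_r\gamma_b-D\big((\Omega\times(\Omega\times r))_h,0\big).
\end{align*}
The first two rows of~\eqref{e:ne} contain no input. Solving them for $\alpha_h$ turns~\eqref{e:err} into
\begin{equation}\label{e:split}
\dot q=F_r(t,q)+DE_r(\gamma-\gamma_b)+D(d_h/m,0),
\end{equation}
where $d_h$ is the lateral part of the force in $d$. Thus $\dot q=F_r$ describes perfect matched compensation, and $\dot q=F_0$ is the nominal closed loop.

Let $\MM$ be a compact set of matrices of the form~\eqref{e:M}.
\begin{assumption}\label{a:base}
(i) The functions $\dot v_d$, $\Omega_d$ and, near $q=0$, $u_b$ are $C^2$ and bounded together with their derivatives up to order two, and $u_b(t,0)$ is the planned input. (ii) The system $\dot q=\partial_qF_r(t,0)q$ is uniformly exponentially stable, with constants common to all $\M\in\MM$.
\end{assumption}
The assumption involves the payload only through $r$.

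\begin{proposition}\label{p:base}
(a) If part (i) holds and the nominal closed loop is locally uniformly exponentially stable, then there is $r_0>0$ such that part (ii) holds whenever $|r|\le r_0$ on $\MM$.
(b) At hover, consider the geometric controller of~\cite{lee,wu}, with the derivatives of the commanded attitude evaluated on the nominal model. Let $K_R,K_\Omega$ be positive diagonal, $K_p=m_0\epsilon^2I$ and $K_v=m_0\epsilon I$. For every compact $\MM$, Assumption~\ref{a:base} holds for all small $\epsilon>0$.
\end{proposition}
The proof is in Appendix~\ref{x:base}.

\section{Uncertainty Characterization}\label{s:unc}
A \emph{stock} of propellers is a nonempty compact set $\PP\subset(0,\infty)^2$. Each rotor may have any $(a_i,b_i)\in\PP$, independently of the others. Our main example is
\[
\PP_\kappa=[\kappa^{-1/2},\kappa^{1/2}]^2,\qquad\kappa\ge1 .
\]
For $\eta=(\eta_0,\dots,\eta_3)\in\R^4$, let
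\begin{equation}\label{e:w}
w_i=s_i(\eta_0-y_i\eta_1+x_i\eta_2),\qquad\tau=c\eta_3 .
\end{equation}
If $\eta$ consists of the climb rate and the angular velocity, then $s_iw_i$ is the upward speed of hub $i$. The map $\eta\mapsto(w,\tau)$ is a linear bijection onto $\{w\in\R^4:\sum_iw_i=0\}\times\R$, and
\begin{equation}\label{e:Bt}
(B^\top\eta)_i=s_i(a_iw_i+b_i\tau).
\end{equation}

\begin{definition}
A stock is \emph{compatible}, with weight $\chi>0$, if
\begin{equation}\label{e:Q}
Q_\chi(w,\tau)=\sum_{i=1}^4(a_iw_i+b_i\tau)(w_i+\chi\tau)\ge0
\end{equation}
for all $(a_i,b_i)\in\PP$, all $\tau$, and all $w$ with $\sum_iw_i=0$.
\end{definition}
For example, if $b/a$ is constant on $\PP$, then $\PP$ is compatible with $\chi=b/a$.

\begin{proposition}\label{p:nine}
The stock $\PP_\kappa$ is compatible if and only if $\kappa\le9$. In that case $\chi=1$ is a weight.
\end{proposition}
\begin{proof}
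A common scaling of all coefficients does not affect~\eqref{e:Q}, so consider $[1,\kappa]^2$. Since $\sum_iw_i=0$,
\[
Q_1=\sum_i\big[(a_iw_i+b_i\tau)(w_i+\tau)-4w_i\tau\big].
\]
Each bracket is affine in $(a_i,b_i)$. At $(1,1)$, $(9,1)$, $(1,9)$ and $(9,9)$ it equals, respectively,
\begin{gather*}
(w_i-\tau)^2,\quad(3w_i+\tau)^2,\quad(w_i+3\tau)^2,\\
8(w_i+\tau)^2+(w_i-\tau)^2 .
\end{gather*}
Hence $Q_1\ge0$ on $[1,9]^2$.

Conversely, take three propellers $(1,1)$ and a fourth $(1,\kappa)$, with $w=(1,1,1,-3)$ and $\tau=1$. Then
\[
Q_\chi=(\kappa+3)\chi-(3\kappa-15).
\]
Next take three propellers $(\kappa,1)$ and a fourth $(1,1)$, with $w=(-1,-1,-1,3)$ and $\tau=3$. Then
\[
Q_\chi/3=(\kappa+3)-(3\kappa-15)\chi .
\]
The two right-hand sides sum to $2(1+\chi)(9-\kappa)$. For $\kappa>9$, one of them is negative for every $\chi>0$.
\end{proof}

\section{$\mathcal L_1$ Augmentation and Motor Mixing}\label{s:l1}
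We use Algorithm~1 of~\cite{wu} with one bandwidth per channel. Let $T$ be the sampling time, $t_k=kT$, $A_s$ a fixed diagonal Hurwitz matrix, and $K\in\R^{4\times4}$ the positive diagonal matrix of bandwidths. Put $z=(v,\Omega)$ and
\begin{gather*}
f(z)=(ge_3,-J_0^{-1}(\Omega\times J_0\Omega)),\\
N_k=E^\top\diag(R_k^\top,I),\quad\Theta=(e^{A_sT}-I)^{-1}A_se^{A_sT}.
\end{gather*}
The predictor, adaptation law and filter are
\begin{subequations}\label{e:l1}
\begin{align}
\hat z_{k+1}&=\hat z_k+T\big[f(z_k)+N_k^\top M_0^{-1}(u_{b,k}+u_{ad,k})\nonumber\\
&\qquad\qquad+h_k+A_s(\hat z_k-z_k)\big],\\
h_k&=-\Theta(\hat z_k-z_k),\\
u_{ad,k}&=e^{-KT}u_{ad,k-1}-(I-e^{-KT})M_0N_kh_k,
\end{align}
\end{subequations}
with $\hat z_0=z_0$ and $u_{ad,-1}=0$. The standard mixer holds $n=B_0^{-1}(u_{b,k}+u_{ad,k})$ on $[t_k,t_{k+1})$. More generally, for $\omega>0$ and a map $\varphi:\R^4\to\R^4$, we hold
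\begin{equation}\label{e:mix}
n=B_0^{-1}u_{b,k}-\omega\varphi(\eta_k),\quad\eta_k=-(KM_0)^{-1}u_{ad,k}.
\end{equation}

\emph{Design A (balanced bandwidths).} For a compatible stock with weight $\chi$, keep the standard mixer and choose
\begin{equation}\label{e:rule}
K=4\omega\diag\Big(\frac1{m_0},\ \frac{\ell_2^2}{J_1},\ \frac{\ell_1^2}{J_2},\ \frac{\chi c^2}{J_3}\Big).
\end{equation}
Since $B_0B_0^\top=4\diag(1,\ell_2^2,\ell_1^2,c^2)$, this is~\eqref{e:mix} with $\varphi_i(\eta)=s_i(w_i+\chi\tau)$.

\emph{Design B (piecewise-linear mixer).} For any stock, choose a rectangle $\{|a-\bar a|\le\tilde a,\ |b-\bar b|\le\tilde b\}\subset(0,\infty)^2$ containing it. Use~\eqref{e:rule} with $\chi=1$, and~\eqref{e:mix} with $\varphi_i=s_i\psi_i$, where
\begin{align}
\psi_i={}&\sgn(\bar aw_i+\bar b\tau)\nonumber\\
&\times\max\{|\bar aw_i+\bar b\tau|-\tilde a|w_i|-\tilde b|\tau|,\ 0\}.\label{e:psi}
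\end{align}
A rotor then receives an adaptive command only if its effect along $\eta$ has the same sign for every propeller in the rectangle.

\begin{proposition}\label{p:mix}
For either design and any compact $\MM$, the map $\varphi$ is Lipschitz with $\varphi(0)=0$. There is $c_0>0$ such that each vehicle has a symmetric matrix $S$ with
\begin{equation}\label{e:diss}
c_0I\preceq S\preceq c_0^{-1}I,\qquad\eta^\top SHB\varphi(\eta)\ge c_0|\eta|^2
\end{equation}
for all $\eta$. For Design B, $S$ does not depend on the propellers.
\end{proposition}
\begin{proof}
Let $\eta\ne0$. If $\tau\ne0$, some $i$ has $w_i\tau\ge0$, because $\sum_iw_i=0$. If $\tau=0$, some $i$ has $w_i\ne0$. For this $i$, $aw_i+b\tau\ne0$ for all $a,b>0$. In particular, $B$ is invertible by~\eqref{e:Bt}.

In Design B, $\psi_i$ is the point nearest zero in the interval of values that $aw_i+b\tau$ takes on the rectangle. It is Lipschitz and positively homogeneous, and
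\[
\eta^\top B\varphi(\eta)=\sum_i(a_iw_i+b_i\tau)\psi_i\ge\sum_i\psi_i^2 .
\]
The last sum is positive on the unit sphere by the first paragraph. So $S=H^{-1}$ works.

In Design A, $\varphi$ is an invertible matrix and $\eta^\top B\varphi\eta=Q_\chi$. Let $\Gamma=HB\varphi$ and $\Gamma\eta=\lambda\eta$ with $\eta\in\mathbb C^4\setminus\{0\}$. Then
\[
(\operatorname{Re}\lambda)\,\eta^*H^{-1}\eta=Q_\chi(\operatorname{Re}\eta)+Q_\chi(\operatorname{Im}\eta)\ge0 .
\]
The form $Q_\chi$ is positive definite on the hyperplane $\tau=0$, so its null space has dimension at most one. If $\operatorname{Re}\lambda=0$, then $\eta$ is a multiple of a real vector, and hence $\lambda=0$. This contradicts the invertibility of $\Gamma$. Thus $-\Gamma$ is Hurwitz. The solution of $S\Gamma+\Gamma^\top S=2I$ is positive definite and continuous on the compact set $\MM\times\PP^4$, which gives~\eqref{e:diss}.
\end{proof}

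\section{Performance Analysis}\label{s:perf}
We first specify the controllers to which the lower bound applies. Let $n^*=B_0^{-1}(m_0g,0)$ be the nominal hover command. A \emph{smooth controller} has a finite-dimensional state $\xi$ and the form
\[
\dot\xi=f_c(\xi,q),\qquad n=h_c(\xi,q),
\]
or the sampled form $\xi_{k+1}-\xi_k=f_c(\xi_k,q_k)$, with $n=h_c(\xi_k,q_k)$ held over a fixed period. The maps are $C^1$ and time-invariant, and there is a rest state $\xi^*$ with $f_c(\xi^*,0)=0$ and $h_c(\xi^*,0)=n^*$. The class contains PID control, smooth adaptive laws and recurrent networks with such a rest state, and sampled \LQ{} with filters of any order.

A vehicle is \emph{trimmed} if its coefficients are constant and
\[
d=\M(-ge_3,0)-EBn^* .
\]
This disturbance is constant and matched, since $d_h=0$. It makes $(q,\xi)=(0,\xi^*)$ an equilibrium. A controller \emph{holds} a trimmed vehicle if, for some $C$ and all initial states near this equilibrium,
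\begin{equation}\label{e:hold}
\sup_{t\ge0}|q(t)|\le C\big(|q(0)|+|\xi(0)-\xi^*|\big).
\end{equation}
This asks for a tube proportional to the initial error. It is weaker than local exponential stability.

\begin{theorem}\label{t:low}
Let $\PP$ be an incompatible stock. There is a family of at most 48 trimmed vehicles, each consisting of the nominal frame, two rigidly attached point masses and four propellers from $\PP$, such that no smooth controller holds all of them. Moreover, if a smooth controller holds any trimmed vehicle, such as the nominal one, then its linearized closed loop with some member of the family has a real, strictly unstable eigenvalue.
\end{theorem}

The proof is in Appendix~\ref{x:low}. Two heavy masses leave the vehicle essentially one easy motion, the rotation about the line through them. Incompatibility implies that every nonzero linear feedback drives such a rotation the wrong way, for some line and some propellers.

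For the positive result, measure the unmatched uncertainty by
\[
\Delta_{um}=\sup_{t\ge0}\big(|d_h|/m+|r|(|\dot\Omega_d|+|\Omega_d|^2)\big).
\]

\begin{theorem}\label{t:up}
Let $\MM$ be compact and let Assumption~\ref{a:base} hold. Use Design A with a compatible stock and constant coefficients, or Design B with any stock and coefficients that vary measurably within it. There are $C,\beta,\rho>0$ with the following property. For every $\bar d\ge0$ and every sufficiently large $\omega$, there are $C',T_0>0$ such that
\begin{align}
|q(t)|^2\le{}&C\Big(e^{-\beta t}|q(0)|^2+\Delta_{um}^2+\frac{(1+\bar d)^2}{\omega}\Big)\nonumber\\
&+C'T,\qquad t\ge0,\label{e:tube}
\end{align}
whenever $T\le T_0$, $\M\in\MM$, the propellers are from $\PP$, $d$ is measurable with $|d|\le\bar d$, and $|q(0)|+\Delta_{um}\le\rho$.

If the plan is hover and $u_b$ does not depend on $t$, then for such $\omega$ and $T$ the closed loop of every trimmed vehicle with $\M\in\MM$ and propellers from $\PP$ is locally exponentially stable.
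\end{theorem}

The proof is in Appendix~\ref{x:up}. For centered payloads and matched disturbances, $\Delta_{um}=0$. The tube radius is then $\sqrt C|q(0)|+\epsilon$ with $\epsilon$ as small as desired. This is the form of the guarantee in~\cite{wu}, now with input-dependent uncertainty.

\begin{corollary}\label{c:iff}
For a stock $\PP$, the following are equivalent.
(i) $\PP$ is compatible.
(ii) For every compact $\MM$, some smooth controller holds all trimmed vehicles with $\M\in\MM$ and propellers from $\PP$.
(iii) Statement (ii) is true with local exponential stability in place of~\eqref{e:hold}.
For $\PP_\kappa$, these hold exactly when $\kappa\le9$.
\end{corollary}
\begin{proof}
Design A with the baseline of Proposition~\ref{p:base}(b) is a smooth controller with state $(\hat z_k,u_{ad,k-1})$. So Theorem~\ref{t:up} gives (i)$\Rightarrow$(iii). Clearly (iii)$\Rightarrow$(ii), and Theorem~\ref{t:low} gives (ii)$\Rightarrow$(i). The last claim is Proposition~\ref{p:nine}.
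\end{proof}

\begin{remark}
Design B is time-invariant at hover and locally Lipschitz, and it works for every stock. Hence $C^1$ cannot be weakened to locally Lipschitz in Theorem~\ref{t:low}.
\end{remark}

\section{An Example with Equal Bandwidths}\label{s:ex}
The analysis in~\cite{wu} uses one bandwidth, $K=\omega I$. With the standard mixer, this is~\eqref{e:mix} with $\varphi=B_0^{-1}M_0$.

For the example, take $m_0=0.62$~kg and $J_0=10^{-3}\diag(3.0,1.8,3.2)$~kg\,m$^2$ from~\cite{wu}. We choose $\ell_1=\ell_2=0.08$~m, which approximates the reported diagonal, and $c=0.01$~m, which is not reported there. Attach two masses $\mu$ at $\pm(0,1,-1)/\sqrt8$~m. They form a centered dumbbell, 1~m long and inclined by $45^\circ$. Let
\[
a_i=b_i=1+\delta\sgn(y_i).
\]

\begin{proposition}\label{p:ex}
Use $K=\omega I$, the standard mixer, constant coefficients, and a baseline satisfying Assumption~\ref{a:base}.

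(a) The conclusions of Theorem~\ref{t:up} hold for any compact $\MM$ if the propellers are nominal, and for any stock if $\MM=\{\M_0\}$.

(b) Let the plan be hover and $u_b$ be independent of $t$. Consider the trimmed vehicle above with $(\delta,\mu)=(1/4,\,0.05\text{ kg})$ or $(1/5,\,0.3\text{ kg})$. There is $\rho'>0$ such that, for every large $\omega$ and then every small $T$, there are closed-loop solutions that start arbitrarily near the equilibrium and reach $|q|>\rho'$.
\end{proposition}
The proof is in Appendix~\ref{x:ex}. The second pair has spread $\kappa=3/2$. The mechanism is that yaw control needs large differential thrusts, and unequal rotors turn these into a pitch moment. The product of inertia turns that moment into yaw acceleration of the wrong sign. Rule~\eqref{e:rule} with $\chi=1$ prevents this by making the yaw filter about 114 times slower than the pitch filter on this airframe.

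\begin{remark}
Part (b) does not contradict Theorem~1 of~\cite{wu}, whose hypotheses exclude input-dependent uncertainty. It shows that the theorem cannot be extended to such uncertainty by raising a common bandwidth. We make no claim about the particular filters flown in~\cite{wu}.
\end{remark}

\section{Conclusion}\label{s:con}
We determined which sets of propellers can be combined with arbitrary compact sets of rigid payloads under one smooth time-invariant hover controller. For independent coefficients, equal large bandwidths can fail at a spread of $3/2$. Balanced bandwidths reach a spread of 9, and no smooth controller does better. A piecewise-linear mixer reaches every finite spread. The propellers that witness the limit differ in torque-to-thrust ratio by a factor of more than 81, so for ordinary hardware the useful conclusion is the tuning rule~\eqref{e:rule}.

The results have limitations. The positive results are local, require large bandwidths, ignore rotor lag, saturation and noise, and have not been flight tested. The lower bound concerns a common equilibrium. It does not exclude controllers that accept a small persistent oscillation, move to a different internal equilibrium for each vehicle, or vary periodically as in~\cite{kpt}. Its payloads may be heavy and far from the center, and we give no explicit bound on their size. The threshold for centered payloads, or for payloads of a prescribed size, remains open.

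\appendices
\section{Proof of Proposition~\ref{p:base}}\label{x:base}
We use two standard facts~\cite[Thms. 4.12 and 4.15]{khalil}. If $A(t)$ is bounded, continuous and uniformly exponentially stable, then
\begin{equation}\label{e:lyap}
\dot\Pi+\Pi A+A^\top\Pi=-I
\end{equation}
has a $C^1$ solution that is bounded and uniformly positive definite. Its bounds depend only on $\sup\|A\|$ and the stability constants. Also, if the Jacobian of a system is bounded and Lipschitz, uniformly in time, then exponential stability of an equilibrium passes to the linearization.

\begin{proof}
(a) These facts give $\Pi$ for $A=\partial_qF_0(t,0)$. Since $\partial_qF_r(t,0)-A=O(|r|)$ uniformly in $t$, the form $q^\top\Pi q$ is a common strict Lyapunov function for small $|r|$.

(b) The law is smooth near hover, so part (i) holds. In the linearization of $F_r$, altitude and yaw obey autonomous stable second-order equations. Let $\zeta$ be a horizontal position coordinate and $\theta$ the tilt that accelerates it. Let $k_R,k_\Omega>0$ be the corresponding entries of $J_0^{-1}K_R$ and $J_0^{-1}K_\Omega$. The commanded tilt is $-(\epsilon^2\zeta+\epsilon\dot\zeta)/g$, and its derivatives are computed using $\ddot\zeta=g\theta$. Apart from an input from the yaw subsystem, this gives
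\begin{align*}
\ddot\zeta&=g\theta+r_3\ddot\theta,\\
\ddot\theta&=-k_3\dot\theta-k_2\theta-(k_1\dot\zeta+k_0\zeta)/g,
\end{align*}
with $k_3=k_\Omega+\epsilon$, $k_2=k_R+\epsilon k_\Omega+\epsilon^2$, $k_1=\epsilon k_R+\epsilon^2k_\Omega$ and $k_0=\epsilon^2k_R$. The characteristic polynomial is
\[
\lambda^4+k_3'\lambda^3+k_2'\lambda^2+k_1\lambda+k_0,
\]
where $k_3'=k_3+k_1r_3/g$ and $k_2'=k_2+k_0r_3/g$. For bounded $r_3$ and small $\epsilon$, the coefficients are positive and
\[
k_3'k_2'k_1-k_1^2-(k_3')^2k_0=\epsilon k_\Omega k_R^2+O(\epsilon^2)>0 .
\]
So the polynomial is Hurwitz; compare~\cite[Sec. 3.6]{franchi}. A compact set of Hurwitz matrices has common stability constants.
\end{proof}

\section{Proof of Theorem~\ref{t:low}}\label{x:low}
Call $\nu=(v,\Omega)\in\R^6$ a \emph{rotation} if $\Omega\ne0$ and $v^\top\Omega=0$. The points $x$ with $v+\Omega\times x=0$ then form a line, its axis.

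\begin{proposition}\label{p:cone}
Let $\PP$ be incompatible and $L\in\R^{4\times6}$. If $\nu^\top EBL\nu\ge0$ for all rotations $\nu$ and all $B$ formed from $\PP$, then $L=0$.
\end{proposition}
\begin{proof}
A one-point stock is compatible, so $\PP$ contains distinct points $(a,b)$ and $(a',b')$. By~\eqref{e:Bt}, exchanging them on rotor $i$ changes only entry $i$ of $B^\top\eta$. The change is $s_i\vartheta_i(\eta)$, where $\vartheta_i=(a-a')w_i+(b-b')\tau$ is a nonzero linear form.

Write $L\nu=L_0\eta+L_1(v_1,v_2)$, where $\eta=E^\top\nu=(-v_3,\Omega)$. Fix $\eta$ with $\Omega^\perp=(-\Omega_2,\Omega_1)\ne0$. Among rotations with this $\eta$, the pair $(v_1,v_2)$ ranges over a full line parallel to $\Omega^\perp$. A nonnegative affine function on a line is constant, so $\eta^\top BL_1\Omega^\perp=0$. By continuity this holds for all $\eta$. Exchanging propeller $i$ gives $\vartheta_i(\eta)(L_1\Omega^\perp)_i\equiv0$. A product of two nonzero linear forms cannot vanish identically. Hence $L_1=0$.

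Put $l_i(w,\tau)=s_i(L_0\eta)_i$. By continuity again,
\begin{equation}\label{e:cone}
\sum_i(a_iw_i+b_i\tau)\,l_i(w,\tau)\ge0
\end{equation}
for all propellers from $\PP$, all $\tau$, and all $w$ of sum zero. For a permutation $\pi$ of the four indices, define $(\pi w)_i=w_{\pi(i)}$ and $l^\pi_{\pi(i)}(w,\tau)=l_i(\pi w,\tau)$. All rotors draw from the same stock, so $l^\pi$ also satisfies~\eqref{e:cone}. So does the average $\bar l$ over the 24 permutations. This average commutes with permutations. As $\sum_iw_i=0$, it has the form
\[
\bar l_i=\alpha_1w_i+\alpha_2\tau .
\]
Four identical propellers in~\eqref{e:cone} give $a\alpha_1|w|^2+4b\alpha_2\tau^2\ge0$, so $\alpha_1,\alpha_2\ge0$. We exclude three cases.

If both are positive, $\PP$ is compatible with $\chi=\alpha_2/\alpha_1$.

If $\alpha_1>0=\alpha_2$, varying $\tau$ forces $\sum_ib_iw_i=0$ for all choices. Hence $b$ is constant on $\PP$. With $a_-=\min_\PP a$ and some constant $C$, we get $Q_\chi\ge a_-|w|^2-C\chi|w||\tau|+4b\chi\tau^2$. This is nonnegative for small $\chi$.

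If $\alpha_2>0=\alpha_1$, varying $w$ shows that $a$ is constant on $\PP$. With $b_-=\min_\PP b$, we get $Q_\chi\ge a|w|^2-C|w||\tau|+4b_-\chi\tau^2$. This is nonnegative for large $\chi$.

Each case contradicts incompatibility, so $\bar l=0$. The 24 nonnegative expressions~\eqref{e:cone} for the maps $l^\pi$ therefore sum to zero, and each vanishes. Exchanging propeller $i$ in the expression for $l$ gives $\vartheta_il_i\equiv0$. Thus $L_0=0$.
\end{proof}

We now prove the theorem.

\begin{proof}
\emph{Step 1: the vehicles.} Consider the linear functionals $L\mapsto\nu^\top EBL\nu$ on the 24-dimensional space $\R^{4\times6}$, with $B$ formed from $\PP$ and rotations normalized by $\nu^\top\M_0\nu=1$. By Proposition~\ref{p:cone}, they lie in no closed half-space through zero. So zero is interior to their convex hull.

Steinitz's theorem~\cite{dgk} states that a point interior to the convex hull of a subset of $\R^N$ is interior to the convex hull of at most $2N$ of its points. We obtain at most 48 pairs $(\nu_j,B_j)$ and a number $\Lambda>0$ with
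\begin{equation}\label{e:neg}
\min_j\nu_j^\top EB_jL\nu_j\le-2\quad\text{whenever }\|L\|=\Lambda .
\end{equation}

Attach a mass $\mu$ at each of two distinct points $x',x''$ on the axis of $\nu_j$. The spatial inertia becomes $\M_j=\M_0+\mu\mathcal D_j$, where $\mathcal D_j$ is the matrix of the form $|v+\Omega\times x'|^2+|v+\Omega\times x''|^2$. Its kernel is spanned by $\nu_j$. Diagonalizing $\M_0$ and $\mathcal D_j$ simultaneously shows that $\M_j^{-1}\to\nu_j\nu_j^\top$ as $\mu\to\infty$. With $G_j=\M_j^{-1}EB_j$, it follows that
\[
\det(I+G_jL)\to1+\nu_j^\top EB_jL\nu_j
\]
uniformly on $\|L\|=\Lambda$. By~\eqref{e:neg}, we can fix a finite $\mu$ such that
\begin{equation}\label{e:det}
\min_j\det(I+G_jL)<0\quad\text{whenever }\|L\|=\Lambda .
\end{equation}
The trimmed vehicles $(\M_j,B_j)$ form the family. They were chosen without reference to a controller.

\emph{Step 2: linearization.} For any trimmed vehicle, \eqref{e:ne} and~\eqref{e:err} linearize to
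\[
\dot q=Aq+DG\,\delta n,\qquad G=\M^{-1}EB .
\]
Here $Aq=(q_2,\,g\,e_3\times q_3,\,q_4,\,0)$ in terms of the four blocks of $q$. The matrix $A$ is nilpotent and the same for all vehicles. The linearized controller has a real, proper, rational transfer matrix $-C_c(\lambda)$ from $q$ to $\delta n$, also the same for all vehicles. Define
\[
P(\lambda)=(\lambda I-A)^{-1}D,\qquad L(\lambda)=C_c(\lambda)P(\lambda).
\]
For $\lambda>0$, $P(\lambda)$ is injective, and its entry from yaw acceleration to yaw angle is $\lambda^{-2}$. Also $L(\lambda)\to0$ as $\lambda\to\infty$.

From $q(0)=D\nu$ and $\xi(0)=\xi^*$, where $\nu\in\R^6$, the linearized response has Laplace transform $Y(\lambda)\nu$ with $Y=(\lambda I-A+DGC_c)^{-1}D$. As rational matrices,
\begin{equation}\label{e:Y}
P=Y(I+GL).
\end{equation}
Every pole of $Y$ is an eigenvalue of the linearized closed loop. If the controller holds the vehicle, differentiating the flow at each fixed time shows that the linearization also satisfies~\eqref{e:hold}. Then, for some $C$,
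\begin{equation}\label{e:Yb}
\|Y(\lambda)\|\le C/\lambda\qquad\text{for all }\lambda>0 .
\end{equation}

For a sampled controller, replace $\dot q$ by $q_{k+1}-q_k$, $A$ by $e^{AT}-I$, and $D$ by $\int_0^Te^{At}D\,dt$. Use the transform $\sum_{k\ge0}(1+\lambda)^{-k-1}q_k$. The new $A$ is nilpotent, the new $D$ is injective, and the yaw entry of $P$ is $T^2(2+\lambda)/(2\lambda^2)$. Equations~\eqref{e:Y} and~\eqref{e:Yb} are unchanged, and a pole $\lambda$ corresponds to the eigenvalue $1+\lambda$.

\emph{Step 3: a sign change.} Suppose that the controller holds some trimmed vehicle. By~\eqref{e:Y}, \eqref{e:Yb} and the double pole of $P$, the matrix $L(\lambda)$ is unbounded as $\lambda\downarrow0$. Since $L$ vanishes at infinity, there is a largest $\lambda_1>0$ with $\|L(\lambda_1)\|=\Lambda$, and $L$ has no pole in $[\lambda_1,\infty)$.

By~\eqref{e:det}, some $j$ has $\det(I+G_jL(\lambda_1))<0$. This determinant tends to one at infinity, so it vanishes at some $\lambda_2>\lambda_1$. If the matrix $Y$ of vehicle $j$ were finite at $\lambda_2$, then~\eqref{e:Y} would contradict the injectivity of $P(\lambda_2)$. So $\lambda_2>0$ is a pole of $Y$. This gives the unstable eigenvalue and violates~\eqref{e:Yb}. The controller does not hold vehicle $j$.
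\end{proof}

\section{Proof of Theorem~\ref{t:up}}\label{x:up}
The argument uses only that $K$ is positive diagonal and that $\varphi$ has the properties in Proposition~\ref{p:mix}. Let $X=(q,\eta)$. Define a vector field $\mathcal F(t,X)$ by~\eqref{e:split} and
\begin{equation}\label{e:eta}
\dot\eta=\gamma-\gamma_b=-\omega HB\varphi(\eta)+\sigma(t,q),
\end{equation}
where $\gamma$ is~\eqref{e:gam} evaluated at $n=B_0^{-1}u_b(t,q)-\omega\varphi(\eta)$, and
\[
\sigma=HBB_0^{-1}u_b+E^\top\M^{-1}(d-\mathcal C)-\gamma_b .
\]
Let $\Delta_m=\sup_t|\sigma(t,0)|$, which is at most a constant times $1+\bar d$. Set $\iota=0$ for a trimmed vehicle at hover with a time-invariant baseline, and $\iota=1$ otherwise. If $\iota=0$, then $\mathcal F(t,0)=0$ and $\Delta_m=\Delta_{um}=0$. For a function $Z(t,X)$, write $\dot Z=\partial_tZ+\partial_XZ\,\mathcal F$.

We first compare the algorithm with $\mathcal F$. Let $\rho_1>0$ be such that the coordinates $q$ and Assumption~\ref{a:base}(i) are valid on $|q|\le2\rho_1$.

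\begin{proposition}\label{p:samp}
Fix $\omega$, $K$ and $\bar d$. Let $Z(t,X)$ be a quadratic form in $X$ whose coefficients and their time derivatives are bounded, uniformly over the vehicles. There is $C_1$ such that, for small $T$ and $|X_k|\le\rho_1$,
\begin{gather}
\Big|Z(t_{k+1},X_{k+1})-Z(t_k,X_k)-\int_{t_k}^{t_{k+1}}\!\dot Z(t,X_k)\,dt\Big|\nonumber\\
\le C_1T^2(|X_k|^2+|h_k|^2+\iota),\label{e:s1}\\
|h_{k+1}|^2\le C_1(|X_k|^2+\iota+T^2|h_k|^2),\label{e:s2}
\end{gather}
and $|q(t)-q_k|\le C_1T(|X_k|+\iota)$ on $[t_k,t_{k+1}]$.
\end{proposition}
\begin{proof}
Put $\varsigma=|X_k|+\iota$ and $\varsigma'=\varsigma+|h_k|$. The right side of the equation for $q$ is Lipschitz in $(q,n)$, uniformly in $t$, and is $O(\varsigma)$ at the sampled values. Hence, on the sampling interval, $q(t)-q_k$ and $R_k^\top R(t)-I$ are $O(T\varsigma)$. Also $u_b(t,q_k)-u_{b,k}=O(T\iota)$, and likewise for $\gamma_b$. This proves the last claim and the $q$ component of
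\begin{equation}\label{e:step}
X_{k+1}-X_k=\int_{t_k}^{t_{k+1}}\mathcal F(t,X_k)\,dt+O(T^2\varsigma').
\end{equation}

For the $\eta$ component, define the residual
\[
\varrho_k=\frac{z_{k+1}-z_k}{T}-f(z_k)-N_k^\top M_0^{-1}(u_{b,k}+u_{ad,k}).
\]
It is $O(\varsigma)$. Since $T\Theta=I+O(T)$ and $\Theta$ commutes with $A_s$, \eqref{e:l1} gives
\[
h_{k+1}=(I+TA_s-T\Theta)h_k+T\Theta\varrho_k=\varrho_k+O(T\varsigma').
\]
This proves~\eqref{e:s2}. The filter equation and $N_{k+1}-N_k=O(T)$ give
\begin{align*}
&\eta_{k+1}-\eta_k\\
&\quad=K^{-1}(I-e^{-KT})(M_0^{-1}u_{ad,k}+N_{k+1}h_{k+1})\\
&\quad=T(M_0^{-1}u_{ad,k}+N_k\varrho_k)+O(T^2\varsigma').
\end{align*}
Because $N_kN_k^\top=I$, the terms in $u_{ad,k}$ cancel, and the main term equals
\[
\int_{t_k}^{t_{k+1}}\big[(-e_3^\top R_k^\top R\alpha,\ \dot\Omega)-\gamma_b(t_k,q_k)\big]dt .
\]
By the first paragraph, the integrand differs from $(\gamma-\gamma_b)(t,X_k)$ by $O(T\varsigma)$. This completes~\eqref{e:step}. In particular, $X_{k+1}-X_k=O(T\varsigma')$. Expanding the quadratic form gives~\eqref{e:s1}.
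\end{proof}

We now prove the theorem.

\begin{proof}
Constants named $C$ are uniform over the vehicles and independent of $\omega$, $T$ and $\bar d$. Put $\tilde q=q-DE_r\eta$. Along $\mathcal F$, equations~\eqref{e:split} and~\eqref{e:eta} give
\begin{equation}\label{e:tq}
\dot{\tilde q}=F_r(t,q)+D(d_h/m,0),
\end{equation}
which does not contain $\omega$. At $q=0$ the right side has norm at most $\Delta_{um}$, since $F_0(t,0)=0$ and the angular part of $\gamma_b(t,0)$ is $\dot\Omega_d$.

Let $\Pi$ solve~\eqref{e:lyap} for $A=\partial_qF_r(t,0)$, and take $S$ from~\eqref{e:diss}. The matrix $S$ is constant in time in both designs. Define
\[
W=\tilde q^\top\Pi\tilde q+\eta^\top S\eta .
\]
Then $C^{-1}|X|^2\le W\le C|X|^2$. On $|X|\le\rho_1$,
\begin{align*}
\dot W\le{}&-|\tilde q|^2+C|\tilde q|\big(|\eta|+|q|^2+\Delta_{um}\big)\\
&-2c_0\omega|\eta|^2+C|\eta|\big(\Delta_m+|q|\big).
\end{align*}
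Use $|q|\le|\tilde q|+C|\eta|$, and decrease $\rho_1$ to absorb the cubic term. For all large $\omega$, Young's inequality yields
\[
\dot W\le-\tfrac12|\tilde q|^2-|\eta|^2+C\Delta^2,\quad\Delta^2=\Delta_{um}^2+\Delta_m^2/\omega .
\]
Choose $\beta>0$ with $2\beta W\le\frac12|\tilde q|^2+|\eta|^2$ for all $t$ and $X$.

Now fix $\omega$, apply Proposition~\ref{p:samp} to $W$, and set
\[
V_k=W(t_k,X_k)+4C_1T^2|h_k|^2 .
\]
With $C_2=C_1+4C_1^2$, the bounds~\eqref{e:s1} and~\eqref{e:s2} give
\begin{align*}
V_{k+1}\le{}&(1-2\beta T)W(t_k,X_k)+CT\Delta^2\\
&+C_2T^2(|X_k|^2+\iota)+(C_1+4C_1^2T^2)T^2|h_k|^2\\
\le{}&(1-\beta T)V_k+CT\Delta^2+C_2\iota T^2
\end{align*}
for small $T$. Hence, as long as $|X_j|\le\rho_1$ for $j<k$,
\begin{equation}\label{e:V}
V_k\le e^{-\beta t_k}V_0+(C\Delta^2+C_2\iota T)/\beta .
\end{equation}
The initialization gives $h_0=0$ and $\eta_0=0$, so $V_0\le C|q(0)|^2$. Choose $\rho$ small, then $\omega$ large, then $T$ small, so that~\eqref{e:V} implies $|X_k|\le\rho_1$. By induction, \eqref{e:V} holds for all $k$. The intersample bound of Proposition~\ref{p:samp} then gives~\eqref{e:tube}.

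If $\iota=0$, then $\Delta=0$, and the same induction gives $V_k\le e^{-\beta t_k}V_0$ for every small $V_0$. For fixed $T$, the variables $(q_k,\eta_k,h_k)$ are smooth local coordinates for the closed-loop state $(q_k,\hat z_k,u_{ad,k-1})$. This proves local exponential stability.
\end{proof}

\section{Proof of Proposition~\ref{p:ex}}\label{x:ex}
\begin{proof}
Let $\Gamma=HBB_0^{-1}M_0$.

(a) It suffices to show that $-\Gamma$ is Hurwitz. Then~\eqref{e:diss} follows as for Design A, and Appendix~\ref{x:up} applies. If $B=B_0$, then $\Gamma=HM_0$ is a product of two positive definite matrices and has positive eigenvalues.

If $\M=\M_0$, then $\Gamma$ is similar to $BB_0^{-1}$. By~\eqref{e:Bt}, an eigenvalue $\lambda$ gives a nonzero complex $(w,\tau)$ with $\sum_iw_i=0$ and $(a_i-\lambda)w_i+(b_i-\lambda)\tau=0$. If $\operatorname{Re}\lambda\le0$, then $\tau\ne0$ and
\[
\sum_i\frac{b_i-\lambda}{a_i-\lambda}=0 .
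\]
But the real part of each term has the sign of $(b_i-\operatorname{Re}\lambda)(a_i-\operatorname{Re}\lambda)+(\operatorname{Im}\lambda)^2>0$, a contradiction.

(b) Here $r=0$, and $\Gamma$ splits into a thrust--roll block and a pitch--yaw block. The first is $\left[\begin{smallmatrix}1&-\delta/\ell_2\\-\delta\ell_2&1\end{smallmatrix}\right]$ multiplied on both sides by positive diagonal matrices, so it has positive trace and determinant. With $j=250\mu$ for $\mu$ in kg, the second is
\[
\begin{bmatrix}1.8+j&j\\j&3.2+j\end{bmatrix}^{-1}
\begin{bmatrix}1&8\delta\\\delta/8&1\end{bmatrix}
\begin{bmatrix}1.8&0\\0&3.2\end{bmatrix}.
\]
Its determinant is positive, and its trace is
\[
\frac{11.52+j(5-25.825\,\delta)}{5.76+5j}.
\]
The numerator is $-6.683125$ for the first pair and $-0.855$ for the second. So this block is Hurwitz. Solving a Lyapunov equation on each block gives a symmetric $U$ with $U\Gamma+\Gamma^\top U=-I$, positive definite on the pitch--yaw plane.

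Let $Z=\eta^\top U\eta-4\|U\||\tilde q|^2$. By~\eqref{e:eta} and~\eqref{e:tq}, $\dot Z\ge\omega|\eta|^2-C|X|^2$ on $|X|\le\rho_1$. Where $Z>0$, we have $|\tilde q|\le|\eta|/2$. Since $|DE\eta|=|\eta|$, this gives $|\eta|/2\le|q|\le3|\eta|/2$. Hence $\dot Z\ge|X|^2$ there, for large $\omega$.

Apply Proposition~\ref{p:samp} with $\iota=0$, and put $Z_k=Z(X_k)-4C_1T^2|h_k|^2$. If $T$ is small, $Z_k>0$ and $|X_k|\le\rho_1$, then
\[
Z_{k+1}-Z_k\ge\tfrac12T|X_k|^2\ge\frac{T}{2\|U\|}Z_k .
\]
Start with $h_0=0$, $\tilde q_0=0$ and an arbitrarily small nonzero $\eta_0$ in the pitch--yaw plane. Then $Z_k$ is positive and grows geometrically until $|X_k|>\rho_1$. At that time $|q_k|\ge|X_k|/\sqrt5$. The claim holds with $\rho'=\rho_1/\sqrt5$.
\end{proof}

\end{document}
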